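# Space-bounded Statistical Estimation with Optimal Variance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smith (STOC 2011) showed that evaluating a statistic on short blocks and aggregating the results gives private estimators, and streaming estimators that store about $\sqrt n$ records, with no loss in asymptotic variance. He asked what can be done in less space.

We prove a Cramér–Rao bound for streaming algorithms that holds in every model whose score has a finite third moment. However long the stream is, an algorithm with $M$ bits and $q$ passes can use only the part of the score that can be *learned from $O(qM)$ labeled examples*.

We deduce that block averaging is optimal among all streaming algorithms, at every distribution and including the leading constant. This holds for smooth functionals in models defined by linear constraints, under boundedness conditions, and the optimal estimator can be made differentially private. For linear functionals, the space needed for efficiency equals the sample complexity of learning the efficient influence function, up to the length of a record. Finally, we show that the space bound in Smith's theorem cannot be improved.

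**Keywords:** Streaming Algorithms, Fisher Information, Semiparametric Efficiency, Differential Privacy

## 1. INTRODUCTION

Classical theory identifies the smallest variance with which a parameter can be estimated. This paper asks how much memory it takes to attain that variance, and what the best variance is when there is less.

Consider a randomized clinical trial. One counter suffices to estimate the treatment effect. Adjusting for the patients' covariates lowers the variance, but the usual adjustment stores a model of the outcome. A streaming algorithm has other options. It can learn part of the model, use it and forget it. It can hold records until the information needed to process them arrives, or keep sketches and decode them later. Its output is a single number, and its supply of data may be enormous compared with its memory.

We show that these options gain essentially nothing over the simple scheme of Smith [Smi11], which evaluates a statistic on disjoint blocks and averages. For problems such as the trial, the statement is roughly this:

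> For every estimator that uses $M$ bits and $q$ passes, there is a statistic of $O(qM)$ records whose block average has essentially the same or smaller variance, at every input distribution simultaneously.

The proof rests on an information inequality for arbitrary models. The usual Cramér–Rao bound involves the second moment of the score. For streaming algorithms, the score must be replaced by its best prediction from $O(qM)$ examples. The error term does not depend on the stream length, the dimension or the size of a record.

Smith's blocks have length about $\sqrt n$ in order to control bias, and he left lower-space regimes open [Smi11, §2.3]. We also show that, for his class of statistics, no one-pass algorithm improves on that space bound.

The results have three limits. The information inequality is general, but we prove a matching upper bound only for the problems of Definition 2. Our lower bounds count bits, while our estimators store records. The block statistic comes from a minimax argument, and we do not bound its running time.

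### Previous Work.

Subsample-and-aggregate is due to Nissim, Raskhodnikova and Smith [NRS07]. Smith [Smi11] proved that it preserves limit distributions, and Zhang, Duchi and Wainwright [ZDW13] analyzed averaging for distributed estimation. These papers give sufficient conditions for averaging to work.

Memory–sample tradeoffs have been studied for sparse regression [SD15], parity learning [Raz16], distribution testing [DGKR19], nonparametric regression [QL22], entropy estimation [AMNW22, Ent26] and high-dimensional testing [MST26]. See [BOS23] for a survey. This work concerns orders of sample size or error. Our question is about the leading constant, across whole classes of models.

Barnes, Han and Özgür [BHÖ20] bound the trace of the Fisher information matrix of a short message. Wu, Wang and Deng [WWD26] bound it for the state of a streaming Gaussian mean estimator. Such bounds limit how many directions an algorithm can track. They do not explain why tracking one direction can be hard when that direction depends on the unknown distribution.

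The closest statistical antecedent is Klaassen's theorem [Kla87] that an asymptotically linear estimator yields a consistent estimator of its influence function. Here the number of records needed for the second task is bounded by the *memory* used for the first. The closest technical antecedent is the two-party bound of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19] for estimating correlations. Lemma 11 is a version of their bound in which one party holds martingale differences, and we prove it directly.

### Basic Tools.

We use paired ghost samples as in Steinke and Zakynthinou [SZ20], and a pigeonhole argument on conditioning as in Raghavendra and Tan [RT12]. We remove labels by enumerating them, as in [HKLM22]. The $\sqrt n$ lower bound uses the hybrid method of Garg, Kothari and Raz [GKR20]. The private aggregation step is a simplified form of Smith's Winsorized mean.

### Preliminaries.

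We write $Pf=E_Pf(X)$ and $\|Y\|_p=(E|Y|^p)^{1/p}$. Information is measured in nats.

A *$(q,M)$-algorithm* reads $X_1,\dots,X_n$ in order $q\ge1$ times and keeps $M\geq1$ bits between records. Its update is any measurable function of the state, the record, the position, the pass and a read-only random string. Its output is a function of the final state $S$ and that string. Conditioning on $S$ always includes conditioning on the string.

For $T:\mathcal D^m\to\mathbb R$, let $\mathsf{Ave}_T$ be the mean of $T$ over the $\lfloor n/m\rfloor$ consecutive blocks of length $m$.

An algorithm is *$\varepsilon$-differentially private* if replacing one record changes the probability of each output event by a factor of at most $e^\varepsilon$. Adding $\mathsf{Lap}(\Delta/\varepsilon)$ noise to a function of sensitivity $\Delta$ achieves this [DMNS06].

A statistic $T$ is *generically asymptotically normal* at $P$ [Smi11] if, for some $\psi$, the variable $\sqrt n(T-\psi)$ has a nondegenerate centered normal limit and bounded third absolute moment, and $ET-\psi=O(1/n)$.

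We use the van Trees inequality [GL95]. Let $\lambda_\tau(s)=\tau^{-1}\cos^2(\pi s/2\tau)$ on $[-\tau,\tau]$. Suppose an observation from a smooth family has Fisher information $J(s)$, and let $\Psi$ be continuously differentiable. Then every estimator $A$ satisfies
$$\Big(\int\Psi'\lambda_\tau\Big)^2\le\Big(\int E_s(A-\Psi(s))^2\,\lambda_\tau\Big)\Big(\int J\lambda_\tau+\frac{\pi^2}{\tau^2}\Big).\tag{1}$$

### Learnable Information.

Let $P_{\theta,\beta}$ be a model with a real parameter $\beta$ and an arbitrary nuisance parameter $\theta$, drawn from a prior. Fix $\beta$. Assume the model is differentiable in quadratic mean in $\beta$, with score $h_\theta$. Given $\theta$, the records are i.i.d. The Fisher information about $\beta$ in the final state, averaged over $\theta$, is
$$J=E\Big(E\Big[\sum_{t=1}^n h_\theta(X_t)\ \Big|\ S,\theta\Big]\Big)^2 .$$

**Definition 1 (Learnable Information).** *The information learnable from $N$ examples is*
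$$v(N)=E\Big(E\big[h_\theta(X_0)\ \big|\ X_0,\ (X_t,h_\theta(X_t))_{1\le t\le N}\big]\Big)^2 .$$

Thus $Eh_\theta(X)^2-v(N)$ is the least mean squared error with which any learner predicts the score of a new record from $N$ labeled records.

### Models with Linear Constraints.

Let $\mathcal D$ be a finite domain. None of our constants depends on its size. Let $\mathcal C$ be a linear space of functions on $\mathcal D$, called *control variates*, and put
$$\mathcal M=\{P: Pc=0\text{ for all }c\in\mathcal C\}.$$
We estimate $\psi(P)=F(P\varphi)$, where $\varphi$ maps $\mathcal D$ into the unit ball of a Euclidean space of any dimension. We assume that $F(0)=0$, that $\|\nabla F\|\le1$, and that $\nabla F$ is 1-Lipschitz. We call $\psi$ *linear* if $F$ is. Define
$$\dot\psi_P=\langle\nabla F(P\varphi),\varphi\rangle,\qquad V(P,c)=\mathrm{Var}_P(\dot\psi_P-c).$$
Let $c_P$ minimize $V(P,\cdot)$ over $\mathcal C$. Then $V(P,c_P)$ is the classical efficiency bound, and $\dot\psi_P-c_P$, once centered, is the efficient influence function [BKRW93].

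**Definition 2 (Regular Problem).** *A $\Gamma$-regular problem consists of $\mathcal M$ and $\psi$ as above, together with a compact convex set $\mathcal P\subseteq\mathcal M$ of fully supported distributions such that $P\le\Gamma Q$ and $\|c_P\|_\infty\le\Gamma$ for all $P,Q\in\mathcal P$.*

For example, a trial record has a covariate $w$, an independent uniform assignment $a\in\{\pm1\}$ and an outcome $y\in\{0,1\}$. The control variates are the functions $a\,u(w)$, and $\psi(P)=E[ay]$ is half the treatment effect. Here $c_P=a\,E[y\mid w]$, and
$$V(P,au)-V(P,c_P)=E\big(u(w)-E[y\mid w]\big)^2.\tag{2}$$
Fixing the law of $w$ and keeping all success probabilities in $[0.1,0.9]$ gives a 9-regular problem.

As in the Hájek–Le Cam theory, we exclude superefficiency by measuring risk on a small neighborhood:
$$R_{A,K}(P)=\sup\Big\{nE_Q(A-\psi(Q))^2:\ Q\in\mathcal M,\ \|Q/P-1\|_\infty\le K/\sqrt n\Big\}.$$

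### 1.1 Main Theorems

**Theorem 3 (Streaming Cramér–Rao Bound).** *There is an absolute constant $C$ such that for every model and prior as in Definition 1, every $(q,M)$-algorithm and every $1\le N\le n$,*
$$\sqrt{J/n}\ \le\ \sqrt{v(N)}+C\,\|h_\theta(X)\|_3\Big(\frac{qM}{N}\Big)^{1/12}.$$

The coefficient of $\sqrt{v(N)}$ is one. This is what allows exact comparisons of variances.

**Theorem 4 (Averaging Is Optimal).** *For all $\Gamma\ge1$ and $\eta\in(0,1)$ there is $K=O_\Gamma(\eta^{-7})$ with the following property. Take any $\Gamma$-regular problem, any $(q,M)$-algorithm $A$, and any block length $m$ with*
$$K(qM+\sqrt n)\le m\le n/K .$$
*Then there is a statistic $T:\mathcal D^m\to\mathbb R$ such that*
$$nE_P\big(\mathsf{Ave}_T-\psi(P)\big)^2\le R_{A,K}(P)+\eta\qquad\text{for every }P\in\mathcal P.$$

*If $\psi$ is linear, the term $\sqrt n$ can be dropped.*

*If, in addition, $\varepsilon\le1$ and both $m$ and $n/m$ are at least $K\varepsilon^{-2}\log n$, then an $\varepsilon$-differentially private estimator meets the same bound. Both estimators make one pass and store $m$ records and $O_\Gamma(\log n)$ further bits.*

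Smith's Lemma 6 shows that averaging preserves the limit law of a generically asymptotically normal statistic whenever $\sqrt n\ll m\ll n$. For records of $O(\log n)$ bits, any space bound $\omega(\sqrt n\log n)$ therefore suffices. This threshold is exact.

**Theorem 5 (Smith's Space Bound Is Optimal).** *There are a statistic $T$ and a family of distributions with the following properties.*

1. *$T$ is computable in polynomial time and linear space from the first $O(\log n)$ bits of each record.*
2. *$T$ is generically asymptotically normal at every member of the family.*
3. *No one-pass algorithm with $O(\sqrt n\log n)$ bits has the same limit law as $T$ at every member of the family.*

## 2. THE ESTIMATORS

This section constructs the estimators of Theorem 4 and derives two corollaries. The lower-bound arguments are in Section 3. In statements about regular problems, constants depend only on $\Gamma$. Let $\mathcal C_\Gamma=\{c\in\mathcal C:\|c\|_\infty\le\Gamma\}$.

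### 2.1 Learning a Control Variate

The main step converts a streaming algorithm into a learner that uses few records.

**Lemma 6 (From Memory to Samples).** *There is a constant $C$ such that the following holds for $\eta\in(0,1)$. Let $A$ be a $(q,M)$-algorithm for a $\Gamma$-regular problem. Suppose $B=\lceil C\eta^{-6}qM\rceil\le n$ and $K\ge C/\sqrt\eta$. Then some map $\mathcal L:\mathcal D^B\to\mathcal C_\Gamma$ satisfies*
$$E_{X\sim P^B}\,V(P,\mathcal L(X))\le R_{A,K}(P)+\eta\qquad\text{for every }P\in\mathcal P.$$

**Proof Idea: A Flat Stretch of the Learning Curve.** Put a prior on $P$. Reveal a sample just large enough that somewhat more data hardly changes the posterior mean $\bar P$. Now perturb $P$ in the direction that is least favorable at $\bar P$.

The score of this perturbation is the efficient influence function at $\bar P$ plus a remainder that cannot be predicted. A streaming algorithm retains almost no information about the remainder. On average, its risk is therefore at least the efficiency bound at $\bar P$, and the control variate $c_{\bar P}$ attains that bound. The proof is in Section 3.3.

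### 2.2 A Nonprivate Estimator

Given a learner $\mathcal L$, define $T$ on a block of length $m$ as follows. Compute $c=\mathcal L(x_1,\dots,x_B)$. Let $\hat P$ be the empirical distribution of the other $m'=m-B$ records, and return
$$T=F(\hat P\varphi)-\hat Pc.$$

**Lemma 7 (Risk of Averaging).** *If $2B\le m\le n/4$ and $m\ge\sqrt n$, then*
$$nE_P(\mathsf{Ave}_T-\psi(P))^2\le E\,V(P,\mathcal L)+O\Big(\frac Bm+\frac mn+\frac{\sqrt n}m\Big).$$
*For linear $\psi$, the last term and the condition $m\ge\sqrt n$ can be dropped.*

**Proof.** Since $Pc=0$,
$$T-\psi(P)=(\hat P-P)(\dot\psi_P-c)+\rho,\qquad|\rho|\le\tfrac12\|\hat P\varphi-P\varphi\|^2.$$
The first term has mean zero and variance $E\,V(P,\mathcal L)/m'$.

The norm $\|\hat P\varphi-P\varphi\|$ has mean at most $1/\sqrt{m'}$. By the bounded differences inequality, it has subgaussian tails on that scale. Hence $\|\rho\|_2=O(1/m)$, and $\rho=0$ in the linear case.

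With $k=\lfloor n/m\rfloor$ independent blocks,
$$\sqrt n\,\|\mathsf{Ave}_T-\psi(P)\|_2\le\sqrt{\frac n{km'}E\,V(P,\mathcal L)}+\sqrt n\,\|\rho\|_2.$$
Square this, using $n/(km')=1+O(B/m+m/n)$ and $V\le(1+\Gamma)^2$. □

### 2.3 Making the Estimator Private

Let $\Lambda=C_1\sqrt{(\log n)/m}$ for a large constant $C_1$. The private estimator has three steps.

1. Let $\bar\varphi$ be the mean of $\varphi$ on the first block. Let $z$ be $F(\bar\varphi)+\mathsf{Lap}(2/(\varepsilon m))$, clipped to $[-1,1]$.
2. Evaluate $T$ on each of the other $k-1$ blocks, and clip each value to $[z-\Lambda,z+\Lambda]$.
3. Output the mean of the clipped values plus $\mathsf{Lap}\big(2\Lambda/(\varepsilon(k-1))\big)$.

**Lemma 8.** *This estimator is $\varepsilon$-differentially private. If $\varepsilon\le1$ and $m\ge\varepsilon^{-2}\log n$, it satisfies Lemma 7 with the additional error term $O(m\log n/(\varepsilon^2n))$.*

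**Proof.** The first block affects the output only through $z$, and $F(\bar\varphi)$ has sensitivity $2/m$. Given $z$, any other record changes the mean in step 3 by at most $2\Lambda/(k-1)$. This proves privacy.

By the Hoeffding and bounded differences inequalities and the Laplace tail bound, $z$ and all block values lie within $\Lambda/2$ of $\psi(P)$ with probability $1-O(n^{-2})$. On that event no block value is clipped, so the proof of Lemma 7 applies with $k-1$ blocks. Off that event the clipped values are bounded. The final noise is independent and centered, with variance $O(m\log n/(\varepsilon^2n^2))$. □

### 2.4 Putting the Pieces Together

**Proof of Theorem 4.** Apply Lemma 6 with $\eta/2$, so that $B=O(\eta^{-6}qM)$. Let $K=C'\eta^{-7}$. For large enough $C'$, the conditions of Lemmas 6–8 hold, and the error terms in Lemmas 7 and 8 total less than $\eta/4$.

Each estimator stores the current block, a running sum and possibly $z$. Rounding $z$, $\Lambda$ and the block values to multiples of $n^{-2}$ preserves privacy. It changes the scaled risk by $O(1/n)$. □

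### 2.5 Corollaries: Space, Learning and Regression

Consider a regular problem with linear $\psi$, and let $\mathcal P_0\subseteq\mathcal P$ be any subset. It need not be convex. Let $B(\eta)\ge1$ be the least number of records from which a learner can output $c\in\mathcal C_\Gamma$ with
$$E\,V(P,c)\le V(P,c_P)+\eta\qquad\text{for all }P\in\mathcal P_0.$$
Call $A$ *$\eta$-efficient* if $R_{A,K}(P)\le V(P,c_P)+\eta$ on $\mathcal P_0$.

**Corollary 9 (Space Equals Sample Complexity).** *Fix $\eta$ and $K$ as in Lemma 6. Suppose $n/B(\eta/2)$ is large enough in terms of $\Gamma,\eta,K$. Then every $\eta$-efficient algorithm has*
$$qM=\Omega\big(\eta^6B(2\eta)\big),$$
*and some $\eta$-efficient one-pass algorithm has*
$$M=O\big(B(\eta/2)\log|\mathcal D|+\log n\big).$$

**Proof.** The lower bound follows from Lemma 6 when that lemma's sample size is at most $n$. Otherwise it follows from $n\ge B(2\eta)$.

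For the upper bound, store the first $B=B(\eta/2)$ records. They determine $c$. Average $\dot\psi-c$ over the remaining records. This estimator is unbiased on $\mathcal M$, and its scaled risk at $Q$ is $\frac n{n-B}E_QV(Q,c)$.

For $Q$ in the neighborhood of $P$, we have $|V(Q,c)-V(P,c)|=O(K/\sqrt n)$. By Pinsker's inequality, $Q^B$ and $P^B$ are within $K\sqrt{B/n}$ in total variation. The claim follows. □

For the trial, (2) shows that $B(\eta)$ is the sample complexity of learning $E[y\mid w]$ to mean squared error $\eta$. Sample lower bounds for learning a class of outcome models thus become space lower bounds for estimating one treatment effect, at any stream length.

Theorem 3 also gives exact constants outside Definition 2. Consider records $(a,w,y)$ with
$$y=\beta a+\langle\theta,w\rangle+\xi,$$
where $a$ is a uniform sign, $w\sim N(0,I_d)$ and $\xi\sim N(0,1)$ are independent. Draw $\theta\sim N(0,\kappa^2I_d/d)$ and $\beta\sim\lambda_1$ independently, with $\kappa$ fixed.

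**Corollary 10 (Linear Regression).** *If $d\to\infty$, $n\ge d$ and $qM=o(d)$, then every $(q,M)$-algorithm has $nE(A-\beta)^2\ge1+\kappa^2-o(1)$.*

The estimator $\frac1n\sum_t a_ty_t$, which ignores the covariates, attains $1+\kappa^2$. Least squares attains $1+o(1)$ when $n\gg d$. With $o(d)$ bits, the covariates are therefore asymptotically useless.

**Proof.** The score is $a\xi$. For each fixed $\beta$, a set of $N<d$ labeled examples reveals exactly the projection of $\theta$ on the span of their covariates.

For a new record, the learner then observes $\xi$ plus an independent Gaussian of variance $\kappa^2\|w^\perp\|^2/d$. Here $w^\perp$ is the component of $w$ orthogonal to that span. Therefore
$$v(N)=E\big(1+\kappa^2\chi^2_{d-N}/d\big)^{-1}.$$
Take $N=\lceil\sqrt{qMd}\rceil$. Theorem 3 gives $J/n\le(1+\kappa^2)^{-1}+o(1)$, uniformly in $\beta$. Apply (1) given $\theta$ and the random string, and then Jensen's inequality. □

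## 3. DETAILED ANALYSIS

### 3.1 Analysis of Two-Party Protocols

**Lemma 11.** *Alice holds a uniform $\sigma\in\{\pm1\}^l$. Bob holds an independent input $\mathcal B$. It determines a vector $D\in[-L,L]^l$ with $E[D_t\mid D_{>t}]=0$ for all $t$. They run a deterministic protocol whose transcript $\Pi$ takes at most $e^H$ values. Then*
$$E\big(E[\langle\sigma,D\rangle\mid\Pi,\mathcal B]\big)^2\le4L^2H.$$

**Proof.** Each transcript corresponds to a product set of inputs, so $\sigma$ and $\mathcal B$ remain independent given $\Pi$. Put $u=E[\sigma\mid\Pi]$. The conditional expectation in the statement is $\langle u,D\rangle$. By Pythagoras,
$$E\langle u,D\rangle^2=\sum_tED_t^2-E\langle\sigma-u,D\rangle^2.\tag{3}$$

We expose Alice's coordinates forward and Bob's backward. Define
$$a_t=E[\sigma_t\mid\Pi,\sigma_{<t}],\qquad d_t=E[D_t\mid\Pi,D_{>t}],$$
$$\Delta^t=E[\sigma\mid\Pi,\sigma_{\le t}]-E[\sigma\mid\Pi,\sigma_{<t}].$$
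Then $\sigma-u=\sum_t\Delta^t$. Given $(\Pi,\mathcal B)$, the variables $\langle\Delta^t,D\rangle$ are martingale differences, so
$$E\langle\sigma-u,D\rangle^2=\sum_tE\langle\Delta^t,D\rangle^2.$$

The vector $\Delta^t$ vanishes before coordinate $t$, and its $t$-th coordinate is $\sigma_t-a_t$. Thus $\langle\Delta^t,D\rangle$ equals $(\sigma_t-a_t)D_t$ plus a function of $(\Pi,\sigma,D_{>t})$. Its second moment is at least its expected variance given those variables. By conditional independence,
$$\begin{aligned}E\langle\Delta^t,D\rangle^2&\ge E\big[(\sigma_t-a_t)^2(D_t-d_t)^2\big]\\&=E\big[(1-a_t^2)(D_t^2-d_t^2)\big]\\&\ge ED_t^2-L^2Ea_t^2-Ed_t^2.\end{aligned}$$
Substituting in (3) gives $E\langle u,D\rangle^2\le\sum_t(L^2Ea_t^2+Ed_t^2)$.

Without the conditioning on $\Pi$, both $a_t$ and $d_t$ would be zero. Pinsker's inequality therefore gives
$$Ea_t^2\le2I(\sigma_t;\Pi\mid\sigma_{<t}),\qquad Ed_t^2\le2L^2I(D_t;\Pi\mid D_{>t}).$$
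By the chain rule, the total is at most $2L^2\big(I(\sigma;\Pi)+I(D;\Pi)\big)\le4L^2H$. □

### 3.2 Analysis of Streaming Algorithms

We will need random labels. Let $\theta$ be random, and let the pairs $(X_t,Y_t)$ be i.i.d. given $\theta$. The algorithm sees only the $X_t$. Define
$$\mathcal J(Y)=E\Big(E\Big[\sum_{t=1}^n\big(Y_t-E[Y_t\mid\theta]\big)\ \Big|\ S,\theta\Big]\Big)^2,$$
$$v_Y(j)=E\big(E[Y_0\mid X_0,(X_t,Y_t)_{1\le t\le j}]\big)^2.$$
The following facts are immediate from the definitions:

- $\sqrt{\mathcal J}$ is a seminorm, and $\mathcal J(Y)\le nEY^2$.
- $\mathcal J(Y)=\mathcal J(E[Y\mid X,\theta])$.
- $v_Y$ is nondecreasing and at most $EY^2$. Revealing more about the examples can only increase it.

**Lemma 12 (Unpredictable Labels Are Lost).** *If $|Y|\le L$, then for every $(q,M)$-algorithm and every integer $1\le b\le n$,*
$$\mathcal J(Y)/n\le8\,v_Y(4b)+256\,L^2qM/b.$$

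**Proof.** Fix the random string. Cut the stream into at most $n/b$ intervals with lengths in $[b,2b)$. Let $\Pi$ list the states at the ends of all intervals in all passes. It determines $S$. For an interval $I$, put
$$\Sigma_I=\sum_{t\in I}(Y_t-E[Y_t\mid\theta]).$$

The event that $\Pi$ takes a given value is a product of conditions on the separate intervals. The $\Sigma_I$ are therefore independent given $(\theta,\Pi)$, as they are given $\theta$. Variances add under both conditionings. Subtracting the two resulting identities gives
$$\mathcal J(Y)\le E\Big(E\Big[\sum_I\Sigma_I\ \Big|\ \Pi,\theta\Big]\Big)^2=\sum_IE\big(E[\Sigma_I\mid\Pi,\theta]\big)^2.\tag{4}$$

Fix an interval $I$ of length $l$. Generate it by drawing, for each $t\in I$, two labeled records $(X_t^\pm,Y_t^\pm)$ and an independent uniform sign $\sigma_t$. The sign selects the record that enters the stream. Let $Z=(X_t^+,X_t^-)_{t\in I}$ and $W_t=Y_t^+-Y_t^-$.

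The product $\sigma_tW_t$ is the selected label minus the unselected one. Given $\theta$, the unselected records are independent of the stream. Hence
$$E[\Sigma_I\mid\Pi,\theta]=E[\langle\sigma,W\rangle\mid\Pi,\theta].$$
Write $W=\hat W+D$, where $\hat W_t=E[W_t\mid Z,W_{>t}]$. We bound the two parts separately.

*The predictable part.* The pair $(Z,W_{>t})$ is determined by $X_t^+$ and the other $2l-1$ labeled records. Thus $\|E[Y_t^+\mid Z,W_{>t}]\|_2^2\le v_Y(4b)$, and likewise for $Y_t^-$. Since $\sigma$ is independent of $\hat W$,
$$E\langle\sigma,\hat W\rangle^2=\sum_tE\hat W_t^2\le4l\,v_Y(4b).$$

*The unpredictable part.* Condition on $Z$. Then $|D_t|\le4L$ and $E[D_t\mid D_{>t}]=0$. Give $\sigma$ to Alice. Give Bob $\theta$, all the labels $Y_t^\pm$, and the stream outside $I$. These inputs are independent.

Alice and Bob simulate the algorithm by exchanging its state at both ends of $I$, which takes $2qM$ bits. Bob can recover $\Pi$ from this exchange. By Jensen's inequality and Lemma 11,
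$$E\big(E[\langle\sigma,D\rangle\mid\Pi,\theta]\big)^2\le4(4L)^2\cdot2qM.$$

The term for $I$ in (4) is therefore at most $8l\,v_Y(4b)+256L^2qM$. Sum over the intervals. □

**Proof of Theorem 3.** We first show that, for $|Y|\le L$,
$$\sqrt{\mathcal J(Y)/n}\le\sqrt{v_Y(N)}+CL(qM/N)^{1/4}.\tag{5}$$
If $N<64qM$, this follows from $\mathcal J(Y)\le nL^2$.

Otherwise let $b=\lceil\sqrt{qMN}\rceil\le N/4$. The range $[0,N]$ contains at least $N/(8b)$ consecutive steps of length $4b$. So some $j\le N-4b$ satisfies
$$v_Y(j+4b)-v_Y(j)\le8bL^2/N.$$

Draw a sample $G$ of $j$ labeled records, independent of the stream given $\theta$. Adjoining $G$ to $\theta$ does not change $\mathcal J(Y)$. Put
$$\hat y(x)=E[Y_0\mid X_0=x,G],\qquad Y'=Y-\hat y(X).$$
Then $\mathcal J(\hat y(X))\le nv_Y(j)\le nv_Y(N)$.

Apply Lemma 12 to $Y'$ conditionally on $G$. We have $|Y'|\le2L$. The conditional value of $v_{Y'}(4b)$ has expectation $v_Y(j+4b)-v_Y(j)$. Therefore
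$$\mathcal J(Y')/n=O\big(L^2b/N+L^2qM/b\big)=O\big(L^2\sqrt{qM/N}\big).$$
The triangle inequality proves (5).

Now write $h=h_\theta(X)$ and take $Y=h\,\mathbf 1\{|h|\le L\}$. Since the score is centered, $J=\mathcal J(h)$. The labels $Y$ are functions of the labels $h$, so $\sqrt{v_Y(N)}\le\sqrt{v(N)}+\|h-Y\|_2$. Also $\|h-Y\|_2^2\le\|h\|_3^3/L$. Hence
$$\sqrt{J/n}\le\sqrt{v(N)}+CL(qM/N)^{1/4}+2\sqrt{\|h\|_3^3/L}.$$
Choose $L=\|h\|_3\,(N/(qM))^{1/6}$. □

### 3.3 Analysis of the Learner

**Proof of Lemma 6.** Write $R=R_{A,K}$, and ignore distributions at which $R$ is infinite.

*Step 1: reduction to a prior.* The maps $\mathcal D^B\to\mathcal C_\Gamma$ form a compact convex set, on which $E_PV(P,\mathcal L)$ is continuous and convex. It suffices to find, for each finitely supported prior on $\mathcal P$, a learner with
$$E\,V(P,\mathcal L)\le E\,R(P)+\eta.\tag{6}$$
Indeed, the minimax theorem then gives one learner for any finite subset of $\mathcal P$, and compactness gives one for all of $\mathcal P$.

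Fix such a prior. Let $\delta$ be a sufficiently small constant multiple of $\eta$, with $1/\delta$ an integer. Put $b=qM\delta^{-2}$. We choose the constant in the lemma so that $n\ge B\ge8qM\delta^{-6}$.

*Step 2: a stable posterior.* Fix $\mu\in\mathcal P$ and let $\gamma=1/\Gamma$. Attach to each record a mark $\zeta\in\{0,1\}$ with
$$\Pr(\zeta=1\mid X=x,P)=\gamma\mu(x)/P(x).$$
Let $\bar P_j\in\mathcal P$ be the posterior mean of $P$ given $j$ marked records. This is a martingale, and its squared norm is at most $\Gamma$ in the norm $\|Q\|_\mu^2=\sum_xQ(x)^2/\mu(x)$. Hence some $j\in\{4b,8b,\dots,4b\delta^{-2}\}$ satisfies
$$E\|\bar P_{j+4b}-\bar P_j\|_\mu^2\le\Gamma\delta^2.\tag{7}$$

Let $G$ be a marked sample of this size $j$, and let $\bar P=\bar P_j$. The posterior mean is at least as accurate as the sample mean, so
$$E\|P\varphi-\bar P\varphi\|^2\le1/j\le\delta^2.\tag{8}$$
Define
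$$g=\dot\psi_{\bar P}-c_{\bar P}-\bar P\dot\psi_{\bar P},\qquad\bar V=E\,\bar Pg^2=E\,Pg^2.$$
Then $\|g\|_\infty\le\Gamma+2$. Since $\nabla F$ is Lipschitz, (8) gives
$$E\,V(P,c_{\bar P})\le\bar V+O(\delta).\tag{9}$$

*Step 3: a path with little information.* Let $\nu$ be the signed measure $\nu(x)=g(x)\bar P(x)$. It has total mass zero. The normal equations for $c_{\bar P}$ say that $\nu c=0$ for every $c\in\mathcal C$.

For $|s|\le\delta$ we have $|s\nu|\le\gamma\mu/2$. Thus $P_s=P+s\nu$ belongs to $\mathcal M$, and its score is $\nu/P_s$. Let $J(s)$ be the Fisher information of $S$ along this path, averaged over $P$, $G$ and the random string. We claim that
$$J(s)/n\le\bar V+O(\delta)\qquad\text{for }|s|\le\delta.\tag{10}$$

Condition on $G$. Mark the records from $P_s$ so that $(x,1)$ has probability $\gamma\mu(x)+s\nu(x)$ and $(x,0)$ has probability $P(x)-\gamma\mu(x)$. The label
$$Y=\zeta\,\frac{\nu(X)}{\gamma\mu(X)+s\nu(X)}$$
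is bounded by a constant. Its conditional mean given $(X,P)$ is the score.

Let $P'$ be the posterior mean of $P$ after $4b$ such marked records. Mark 1 has probability $\gamma$ for every $P$ and $s$, and records with that mark say nothing further about $P$. The law of the records with mark 0 does not depend on $s$. So $(\bar P,P')$ has the same law as $(\bar P_j,\bar P_{j+4b})$.

Given these records, a new record $X_0$ has law $P'+s\nu$. The conditional mean of $Y_0-g(X_0)$ at $X_0=x$ is
$$\frac{\nu(x)}{P'(x)+s\nu(x)}-g(x)=g(x)\,\frac{\bar P(x)-P'(x)-s\nu(x)}{P'(x)+s\nu(x)}.$$
Since $P'+s\nu\ge\gamma\mu/2$, its second moment is $O(E\|\bar P-P'\|_\mu^2+s^2)$. This is $O(\delta^2)$ by (7).

Apply Lemma 12 given $G$, and average over $G$. As $qM/b=\delta^2$, we obtain
$$\mathcal J(Y-g(X))=O(n\delta^2).$$
Also $\mathcal J(g(X))\le nE\,P_sg^2=n(\bar V+O(\delta))$. The triangle inequality proves (10).

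*Step 4: from information to risk.* Let $\tau=(\delta n)^{-1/2}\le\delta$. For $|s|\le\tau$ we have $\|P_s/P-1\|_\infty=O(\tau)$. By the assumption on $K$, the distribution $P_s$ lies in the neighborhood that defines $R(P)$.

We have $\frac d{ds}\psi(P_s)=\nu\dot\psi_{P_s}$ and $\nu\dot\psi_{\bar P}=\bar Pg^2$. By (8),
$$E\,\tfrac d{ds}\psi(P_s)=\bar V+O(\delta).$$

Apply (1) for each value of $P$, $G$ and the random string. Take square roots, average, and use Cauchy–Schwarz and (10). For some constant $C_2$, the result is
$$(\bar V-C_2\delta)_+^2\le E\,R(P)\cdot(\bar V+C_2\delta).$$
It follows that $\bar V\le E\,R(P)+3C_2\delta$. With (9), this gives
$$E\,V(P,c_{\bar P})\le E\,R(P)+O(\delta).\tag{11}$$

*Step 5: removing the marks.* The learner takes $j$ ordinary records and tries all markings that have positive probability. This gives at most $2^j$ candidates in $\mathcal C_\Gamma$. One of them is the $c_{\bar P}$ produced by the true marks.

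From the same records the learner forms the empirical distribution $\hat P$. It satisfies $E\|\dot\psi_{\hat P}-\dot\psi_P\|_\infty\le j^{-1/2}\le\delta$.

The learner then takes $j\delta^{-2}$ fresh records. It returns the candidate $c$ for which $\dot\psi_{\hat P}-c$ has the least empirical variance. By Hoeffding's maximal inequality for the first and second moments, the largest error in these variances has expectation $O(\delta)$. Thus
$$E\,V(P,\mathcal L)\le E\,V(P,c_{\bar P})+O(\delta).$$
Together with (11), this proves (6). The learner uses $j+j\delta^{-2}\le8qM\delta^{-6}\le B$ records. □

### 3.4 Analysis of the Square-Root Barrier

**Proof of Theorem 5.** For $j\ge1$, let $d_j=2^{2^j}$, and let $\mathbb F_j$ be the field of size $p_j=d_j^{10}$. A record is a bit string that encodes a sign $\xi$ followed by pairs $(a_j,y_j)\in\mathbb F_j^2$, one for each $j$.

A distribution in the family is specified by bits $e_j$ and polynomials $f_j$ over $\mathbb F_j$ of degree less than $d_j$. The sign and the pairs are independent, and $\xi$ and the $a_j$ are uniform. If $e_j=1$, then $y_j=f_j(a_j)$. If $e_j=0$, then $y_j$ is uniform and independent of $a_j$. Define
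$$\psi=\sum_j\frac{e_j}{d_j},\qquad T=\bar\xi+\sum_{j:\,2d_j\le n}\frac{\hat e_j}{d_j}.$$
Here $\bar\xi$ is the mean of the signs, and $\hat e_j$ indicates that all $n$ pairs of level $j$ lie on one polynomial of degree less than $d_j$. The statistic reads $O(\log n)$ bits of each record. Interpolation computes it in polynomial time and linear space.

*Normality.* If $e_j=1$, then $\hat e_j=1$. If $e_j=0$ and $2d_j\le n$, a union bound gives $\Pr(\hat e_j=1)\le p_j^{d_j-n}\le2^{-n}$. The omitted levels contribute at most $4/n$ to $\psi$.

So $T-\bar\xi-\psi$ is bounded, and it is $O(1/n)$ except with exponentially small probability. All the conditions of generic asymptotic normality follow, with limit $N(0,1)$.

*The lower bound.* Suppose a one-pass algorithm $A$ uses $M\le C_0\sqrt n\log_2n$ bits, where $C_0\geq1$ is a power of two. Suppose also that $\sqrt n(A-\psi)$ tends to $N(0,1)$ at every member of the family.

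Draw all the $e_j$ and $f_j$ uniformly and independently. For large $j$, take $n=(d_j/C_0)^2$, and consider the event
$$\mathcal E=\{A\le\psi-e_j/d_j\}.$$
By bounded convergence, the expected Kolmogorov distance between the law of $\sqrt n(A-\psi)$ and $N(0,1)$ tends to zero. With $\Phi$ the standard normal c.d.f., it follows that
$$\Pr(\mathcal E\mid e_j=0)\to\tfrac12,\qquad\Pr(\mathcal E\mid e_j=1)\to\Phi(-1/C_0).\tag{12}$$

Now fix the random string and the parameters of all other levels. This fixes the threshold in $\mathcal E$. Drop the subscript $j$.

In hybrid $t$, the first $t$ pairs of this level lie on the graph of $f$, and the rest are uniform. Let $H_t(s,a,y)$ be the probability of $\mathcal E$ when the state before record $t$ is $s$, that record's pair is $(a,y)$, and all later pairs are uniform. This function does not depend on $f$.

The probabilities of $\mathcal E$ in hybrids $t-1$ and $t$ differ by at most $E_f\max_s|\Delta_s(f)|$, where
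$$\Delta_s(f)=\frac1p\sum_a\Big(H_t(s,a,f(a))-E_yH_t(s,a,y)\Big).$$
The summands are centered, bounded by one and $d$-wise independent, and $d$ is even. The $d$-th moment of their sum is therefore the same as under full independence. By convexity it is at most that of a sum of $p$ random signs, which is at most $(dp)^{d/2}$. Hence
$$E_f\max_s|\Delta_s(f)|\le2^{M/d}\sqrt{d/p}\le n\,d^{-9/2}.$$

Summing over the $n\le d^2$ steps shows that the two probabilities in (12) differ by at most $d^{-1/2}$. This tends to zero, which contradicts (12). □
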